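\documentclass[journal]{IEEEtran}
\usepackage{amssymb,amsmath,enumerate}

\begin{document}

\title{\LARGE \bf On Decidability of Supervisor Fortification Against Damage-Nonblocking Covert Actuator Attackers, With and Without Secret Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A supervisor is fortified by replacing it with one that has the same closed-loop behavior and withstands covert actuator attacks. Tai, Lin and Su showed that the existence of such a replacement is decidable when the attacker only needs damage to be possible. We study damage-nonblocking attackers, which must keep damage reachable in every run. As in their work, the attacker knows the models, reads all control commands, and observes every event that it can attack. We prove that the existence of a fortified finite-state supervisor is now undecidable, both for deterministic supervisors and for supervisors that draw a finite secret key at start-up. Both problems are decidable when the event sets observed by the supervisor and the attacker are comparable. If the supervisor may make a fresh secret choice after each observation, the problem is decidable in triply exponential time for arbitrary observed event sets, and a solution exists exactly when no single attacker defeats all control equivalent deterministic supervisors. The undecidability proof also shows that positive and almost-sure reachability with pure strategies are undecidable in stochastic games where both players have partial observation.
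\end{abstract}

\section{Introduction}

An attacker with access to the network of a cyber-physical system can tamper with control commands while keeping the sensor readings plausible. At the supervisory layer, defending against such covert attackers means finding one supervisor that withstands all of them. Constraint solving can search among supervisors of bounded size \cite{ZLS,LZSb}, but it cannot certify that no solution exists. For sensor attacks, a decision procedure was given by Su \cite{Su}. For actuator attacks, Tai, Lin and Su \cite{TLS} gave one for the \emph{fortification} problem, in which the new supervisor must reproduce the closed-loop behavior of a given one.

The literature on attack synthesis uses two goals \cite{LZSfree,LS}. An attacker is \emph{damage-reachable} if some run ends in damage. It is \emph{damage-nonblocking} if every run can be continued to damage. In a finite closed loop with positive transition probabilities, the second kind of attacker succeeds with probability one. The procedure of \cite{TLS} concerns the first goal, so it gives a negative answer as soon as one covert damage string cannot be blocked. The designer then needs to know whether the attacker can at least be denied certainty. Attack synthesis against a fixed supervisor has been studied for both goals, but we know of no result on the existence of a supervisor that withstands all damage-nonblocking covert attackers.

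Two difficulties separate this question from the one in \cite{TLS}. Firstly, it cannot be treated one damage string at a time. A supervisor may defeat an attack by \emph{enabling} an event that diverts the plant into a harmless state. Secondly, predictability matters. An attacker that knows the coming commands can plan around them, and it may fail if a single bit is withheld. We therefore consider three classes of finite-state supervisors. A \emph{deterministic} supervisor has no secret. A \emph{keyed} supervisor secretly chooses its initial state. A \emph{nondeterministic} supervisor may also choose secretly after each observation.

We settle decidability for all three classes, in the attack model of \cite{TLS}. In particular, the attacker reads the commands and observes the events it can attack. Table~\ref{tab} summarizes the answer. Our contributions are as follows.
\begin{enumerate}[1)]
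\item Fortification is undecidable for deterministic and for keyed supervisors, even over a fixed alphabet (Theorem V.1).
\item For nondeterministic supervisors it is decidable in triply exponential time. The procedure returns either a fortified supervisor or one attacker that defeats every control equivalent supervisor (Theorem VI.1).
\item For deterministic and keyed supervisors it is decidable when the two observed event sets are comparable. No bound on the key size needs to be given (Theorem VII.1).
\item In stochastic games where both players have partial observation, it is undecidable whether a pure strategy reaches a target with positive probability, or almost surely (Corollary V.1).
\end{enumerate}
For the games in the last item, Chatterjee and Doyen \cite{CD} proved that finite memory suffices, but obtained neither a bound on it nor a decision procedure. To our knowledge, decidability has remained open.

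\begin{table}[htbp]
\centering
\caption{Fortification against damage-nonblocking covert attackers}
\label{tab}
\begin{tabular}{lll}
\hline\hline
Supervisor & \multicolumn{2}{c}{Observed event sets}\\
 & comparable & arbitrary\\
\hline
Deterministic & decidable & undecidable\\
Keyed & decidable & undecidable\\
Nondeterministic & decidable & decidable\\
\hline\hline
\end{tabular}
\end{table}

We remark that our methods build on earlier ideas. Checking a computation by comparing two separately informed players goes back to Peterson and Reif \cite{PR79} and Pnueli and Rosner \cite{PR90}. Here there is only one supervisor, and the comparison is made by an attacker that has to predict two of its possible runs. The undecidability result of Carayol, L\"oding and Serre \cite{CLS} is different: it concerns positive \emph{safety} with strategies of unrestricted memory. The fixed point in Section VI, and the idea of secretly guessing the opponent's belief, are adapted from Bertrand, Genest and Gimbert \cite{BGG}. We apply them to the behavior-preserving structure of \cite{TLS}. The deterministic case of Theorem VII.1 follows the usual tree-based method for hierarchical information, see \cite{BMMRV}. Secret switching and nondeterministic supervisors have been used against sensor attacks \cite{ML} and for opacity \cite{XYL}. Adversaries that do not know the supervisor appear in \cite{TLZS,CMGY}, and Theorem VI.1 relates such adversaries to ours.

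Section II fixes notation, Section III states the problem, and Section IV outlines the method. Sections V, VI and VII treat undecidability, nondeterministic supervisors and comparable observations, respectively. Section VIII concludes. Most proofs are in the appendices.

\section{Preliminaries}

We use the standard notation of supervisory control \cite{CL}. The finite alphabet is partitioned as $\Sigma=\Sigma_c\,\dot\cup\,\Sigma_{uc}=\Sigma_o\,\dot\cup\,\Sigma_{uo}$ according to controllability and observability. The natural projection onto $\Sigma_o^*$ is $P_o$. The set of control commands is $\Gamma=\{\gamma\subseteq\Sigma\mid\Sigma_{uc}\subseteq\gamma\}$. For an automaton $G$ with partial transition function $\xi$, the set of events defined at $q$ is $En_G(q)$, and $\xi(B,\sigma)$ is the set of $\sigma$-successors of the states in $B$.

We also use monadic second-order logic (MSO) on the tree $\Lambda^*$, where $\Lambda$ is a finite alphabet and the signature consists of the maps $z\mapsto z\lambda$ for $\lambda\in\Lambda$.

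\textbf{Theorem II.1 (Rabin \cite{R69,R72}):} Given an MSO formula $\varphi(Z)$, it is decidable whether some $Z\subseteq\Lambda^*$ satisfies it. If so, a regular language that satisfies it can be computed.

\section{Component Models and Problem Formulation}

\subsection{Component models}

\subsubsection{Plant}
The plant is a finite automaton $G=(Q,\Sigma,\xi,q^{init},Q_d)$, where $Q_d$ is the set of damage states.

\subsubsection{Supervisor}
A \emph{nondeterministic supervisor} is a tuple $T=(Y,Y_0,\delta,c)$. Here $Y$ is a finite state set, $Y_0\subseteq Y$ is a nonempty set of initial states, and $c(y)\in\Gamma$ is the command issued at $y$. For each $\sigma\in c(y)\cap\Sigma_o$, the set $\delta(y,\sigma)\subseteq Y$ of successors is nonempty. The supervisor is \emph{keyed} if every $\delta(y,\sigma)$ is a singleton, and its initial states are then called \emph{keys}. It is \emph{deterministic} if it is keyed and has one key.

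A deterministic supervisor $S$, with state set $Q_s$ and command map $c_S$, is given. The strings of $L(G\|S)$ are called \emph{nominal}. We assume that none of them reaches $Q_d$.

For $w\in\Sigma_o^*$, let $r(w)\subseteq Q\times Q_s$ be the possibly empty set of states of $G\|S$ reached by nominal strings with projection $w$. Let $R$ be the collection of these sets, and put $r_0=r(\varepsilon)$. The set $r(ww')$ is determined by $r=r(w)$ and $w'$, and we denote it by $r\cdot w'$. Define $\Gamma(r)$ as the set of $\gamma\in\Gamma$ such that
\[
(\forall (q,y)\in r)\quad \gamma\cap En_G(q)=c_S(y)\cap En_G(q).
\]
We have $\Gamma(\varnothing)=\Gamma$. All pairs in a nonempty $r$ share their second component $y$, so $c_S(y)\in\Gamma(r)$. Thus $\Gamma(r)$ is never empty. These are the commands offered by the behavior-preserving structure of \cite{TLS}.

\subsubsection{Actuator attacker}
The attacker observes the events in $\Sigma_{o,a}\subseteq\Sigma$, and $P_a$ is the corresponding projection. It can enable or disable the \emph{attackable} events in $\Sigma_{c,a}\subseteq\Sigma_c$. As in \cite{TLS}, we assume throughout that
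\[
\Sigma_{c,a}\subseteq\Sigma_{o,a}.
\]
When an event $\sigma$ occurs, the attacker receives the following \emph{signal}:
\begin{itemize}
\item $(P_a(\sigma),\gamma')$ if $\sigma\in\Sigma_o$, where $\gamma'$ is the new command;
\item $(\sigma,\varepsilon)$ if $\sigma\in\Sigma_{o,a}-\Sigma_o$;
\item nothing otherwise, in which case $\sigma$ is called \emph{silent}.
\end{itemize}
Its \emph{view} is the initial command followed by the signals received so far. An \emph{attacker} is a map $\mathcal A$ from views to subsets of $\Sigma_{c,a}$. It is finite-state if a finite Moore automaton computes it.

\subsubsection{Closed-loop system}
A \emph{run} is a finite path that starts at $(q^{init},y)$ for some $y\in Y_0$. At $(q,y)$, with view $v$, any event
\[
\sigma\in En_G(q)\cap\big((c(y)-\Sigma_{c,a})\cup\mathcal A(v)\big)
\]
may occur. If $\sigma\in\Sigma_{uo}$, the run moves to $(\xi(q,\sigma),y)$. If $\sigma\in\Sigma_o\cap c(y)$, it moves to $(\xi(q,\sigma),y')$ for any $y'\in\delta(y,\sigma)$. If $\sigma\in\Sigma_o-c(y)$, the attack is \emph{detected}.

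The events of $\gamma\cup(\Sigma_{c,a}\cap\Sigma_{uo})$ are called \emph{quiet} under $\gamma$. An event that occurs escapes detection exactly when it is quiet under the current command.

For deterministic $T$, this is the closed-loop system of \cite{TLS}, with each observation and the command that follows it merged into one step.

\subsection{Problem formulation}

\textbf{Definition III.1 (Control equivalence):} $T$ is control equivalent to $S$ if $c(y)\in\Gamma(r(w))$ whenever $T$ can be in state $y$ after observing $w$.

In words, whatever choices $T$ makes, each nominal string can be followed by the same events as under $S$. For deterministic $T$, induction on the length of strings shows that this is the condition $L(G\|T)=L(G\|S)$.

\textbf{Definition III.2 (Defeat):} $\mathcal A$ is \emph{covert} against $T$ if no run leads to detection. It is \emph{damage-nonblocking} against $T$ if every run has an extension, possibly trivial, that ends with the plant in $Q_d$. It \emph{defeats} $T$ if it has both properties.

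\textbf{Definition III.3 (Fortification):} $T$ is \emph{resilient} if no attacker defeats it. It is \emph{fortified} if it is resilient and control equivalent to $S$.

\textbf{Problem 1:} Given $G$, $S$, $\Sigma_{o,a}$ and $\Sigma_{c,a}$, decide whether a fortified supervisor exists in a prescribed class: deterministic, keyed, or nondeterministic.

\textbf{Remark III.1:} The attacker is chosen after $T$, so it knows the model of $T$. Only the choices made by $T$ are secret. All attackers that we construct are finite-state, and all our resilience proofs cover arbitrary attackers. The results therefore also hold if only finite-state attackers are admitted, as in \cite{TLS}.

\textbf{Example III.1} Let $G$ have initial state $0$, damage state $5$, and transitions
\[
0\xrightarrow{a}1\xrightarrow{o}3\xrightarrow{e}5,\qquad
0\xrightarrow{b}2\xrightarrow{o}4\xrightarrow{u}5,\qquad
4\xrightarrow{e}6 .
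\]
Let $\Sigma_c=\{a,b,e\}$, $\Sigma_o=\{o\}$, $\Sigma_{c,a}=\{a,b\}$ and $\Sigma_{o,a}=\Sigma$. Let $S$ disable all controllable events. No supervisor can block the covert damage string $bou$, so the problem of \cite{TLS} has no solution.

A deterministic supervisor that disables $e$ after $o$ is defeated by the attacker that enables only $b$. One that enables $e$ after $o$ is defeated by the attacker that enables only $a$. Now take two keys, which issue the initial command of $S$ and disagree on $e$ after $o$. Enabling $a$ may leave the plant stuck in state $3$, enabling $b$ may lead to state $6$, and enabling neither leaves it in state $0$. This keyed supervisor is fortified.

\section{Main idea of the solution methodology}

A damage-nonblocking attacker cannot take any risk of being stuck. We use this fact in three ways.

In Section V, the plant asks the attacker to predict the commands issued after two different observation sequences. Only one sequence is shown to the supervisor, and the attacker does not know which, so both predictions must be right. The permitted predictions describe errors in a Turing machine computation. Hence a resilient supervisor must encode a computation without errors. A finite key does not help, because the attacker can first learn it by harmless probing.

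In Section VI, the supervisor may issue any behavior-preserving command at any step. This keeps the attacker as uncertain as possible. At any step it may also commit, secretly and forever, to a plan that blocks one particular attack. A fixed point computes the situations that the attacker must then avoid.

In Section VII, the attacker sees everything the supervisor sees. Resilience then becomes an MSO property of the tree of commands and observations. A finite key corresponds to finitely many choices of command on each branch.

\section{Undecidability for deterministic and keyed supervisors}

\subsection{Challenges and guesses}

Fix a deterministic Turing machine $M$ whose tape is infinite to the right and whose head never falls off the left end. An input $\iota$ is \emph{bounded} if the computation on $\iota$ uses finitely many cells. We choose $M$ so that boundedness is undecidable. A universal machine that visits a new cell after each simulated step has this property.

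A configuration of the first $n$ cells is written as a word of length $n$ over a fixed alphabet $\Delta$. We write $x\vdash x'$ if $x'$ is the successor of $x$ and has the same length. A configuration \emph{overflows} if its next move takes the head beyond its last cell. For $n>|\iota|$, there is one initial configuration of length $n$.

The \emph{answers} are $\bot$, $0$ and $1$. A \emph{challenge} is a tuple $(x_1,x_2,i_1,i_2)$ with $x_1,x_2\in\Delta^n$, $n\ge1$, $i_1\in\{0,1\}$ and $i_2\in\{\bot,0,1\}$ that satisfies at least one of these conditions:
\begin{enumerate}[C1)]
\item $i_2=\bot$;
\item $n\le|\iota|$;
\item $i_1=0$, and $x_1$ is an initial configuration;
\item $i_1=1$, $i_2=0$, and $x_1\vdash x_2$;
\item $i_1=1$, and $x_1$ overflows.
\end{enumerate}
The challenge \emph{matches} a map $F:\Delta^+\to\{\bot,0,1\}$ if $F(x_1)=i_1$ and $F(x_2)=i_2$.

\textbf{Lemma V.1:} 1) If $\iota$ is bounded, there are $n\ge 1$ and $F$ such that $F(x)\ne\bot$ exactly when $|x|=n$, and no challenge matches $F$. 2) If $\iota$ is unbounded and $F$ is not constantly $\bot$, then $F$ is matched by a challenge whose length is the least length at which $F$ takes a value other than $\bot$.

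\emph{Proof:} See Appendix \ref{app:challenge}. \hfill$\blacksquare$

Challenges will be spelled letter by letter. A \emph{guess} is a tuple $g=(\lambda_1,\lambda_2,i_1,i_2)$ of two letters of $\Delta$ and two answers. It is a \emph{pass} if $i_1=i_2=\bot$. After words $x_1,x_2$ of equal length have been spelled, $g$ is \emph{legal} if it is a pass or if $(x_1\lambda_1,x_2\lambda_2,i_1,i_2)$ is a challenge.

Conditions C1--C5 are regular when $x_1$ and $x_2$ are read in parallel. So we can compute from $\iota$ a complete deterministic automaton $D$ over $\Delta\times\Delta$ whose state after $(x_1,x_2)$ determines the legal guesses. Its initial state is $d_0$, and $d\cdot g$ denotes the successor of $d$ under $(\lambda_1,\lambda_2)$.

\subsection{Plant construction}

The events of the plant $G_\iota$ are as follows.
\begin{itemize}
\item $\Sigma_o=\Delta\cup\{\#\}$. These events are uncontrollable.
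\item $\Sigma_{c,a}=\Sigma_{o,a}$ consists of events $a,b,t$, a copy $\bar\lambda$ of each $\lambda\in\Sigma_o$, and all guesses.
\item There are four silent events. Of these, $e,f$ are controllable and $u_1,u_2$ are uncontrollable.
\end{itemize}
The transitions are listed below. Each dot is a new state, $\lambda$ ranges over $\Sigma_o$, and $m$ ranges over $\{1,2\}$.
\begin{enumerate}[1.]
\item $q^{init}\xrightarrow{b}q^{nom}\xrightarrow{\lambda}q^{nom}$ and $q^{init}\xrightarrow{a}q_0$.
\item $q_0\xrightarrow{\bar\lambda}\bullet\xrightarrow{\lambda}q_0$.
\item $q_0\xrightarrow{t}\bullet\xrightarrow{\#}q_1$ and $q_1\xrightarrow{u_m}(m,d_0)$.
\item $(m,d)\xrightarrow{g}\bullet\xrightarrow{\lambda_m}k$ for each guess $g=(\lambda_1,\lambda_2,i_1,i_2)$ that is legal at $d$. Here $k=k_{m,d\cdot g}$ if $g$ is a pass, and $k=k_{i_m}$ otherwise.
\item $k_{m,d}\xrightarrow{u_2}(m,d)$. From every $k_{m,d}$ and from $k_\bot$, the event $u_1$ leads to $q^{dmg}$ and $e$ leads to $q^{dead}$.
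\item $k_0\xrightarrow{e}k_0'$, $k_0'\xrightarrow{u_1}q^{dmg}$, $k_0'\xrightarrow{f}q^{dead}$, and $k_1\xrightarrow{e}\bullet\xrightarrow{f}q^{dmg}$.
\end{enumerate}
The only damage state is $q^{dmg}$. The supervisor $S$ has one state and enables $b$ as its only controllable event. The nominal strings are the prefixes of $b\Sigma_o^*$. Hence a supervisor is control equivalent exactly when its initial commands enable $b$ and disable $a$.

Case 2 lets the attacker feed any observations to the supervisor without risk. Case 3 starts a test and hides the index $m$. Cases 4--6 check the attacker's predictions, as follows. The \emph{answer of a command} is $\bot$ if it disables $e$, is $0$ if it enables $e$ but not $f$, and is $1$ if it enables both. Inspection of Cases 5 and 6 gives:

\smallskip
\noindent$(\star)$ Suppose a run enters $k_i$ under a command whose answer is not $i$, or enters $k_{m,d}$ under a command whose answer is not $\bot$. Then the run can be extended to one from which damage is unreachable. With the right answer, $k_i$ leads only to $q^{dmg}$, and $k_{m,d}$ leads to $q^{dmg}$ or $(m,d)$, both being possible.
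\smallskip

\textbf{Theorem V.1:} For every $\iota$, the supervisor $S$ is not resilient for $G_\iota$. If $\iota$ is bounded, a deterministic fortified supervisor exists. If $\iota$ is unbounded, no keyed supervisor is fortified. Thus \textbf{Problem 1} is undecidable for deterministic and for keyed supervisors, even with the alphabet, its subsets and $S$ fixed.

\emph{Proof:} See Appendix \ref{app:undec}. \hfill$\blacksquare$

\textbf{Remark V.1:} Every sequence in $\Sigma_o^*$ is the projection of a nominal string of $G_\iota$. So the theorem also holds for observer-based monitoring, and for any other monitor that raises no false alarms.

\textbf{Remark V.2:} Every $G_\iota$ has a fortified nondeterministic supervisor. Choose the answer freely after each observation, so that by $(\star)$ every guess is risky. Together with \textbf{Example III.1}, this shows that the three classes of supervisors are strictly increasing in power.

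\subsection{Consequence for stochastic games}

A two-sided partial-observation stochastic game \cite{CD} has finitely many states. In each round both players choose an action, and the pair determines a distribution on the next state. Each player has its own partition of the states and sees only the class of the current state. A strategy of player 1 is \emph{positive} (\emph{almost-sure}) winning if it reaches a target set with positive probability (probability one) against every strategy of player 2. All strategies are observation-based, and a strategy is \emph{pure} if it does not randomize.

\textbf{Corollary V.1:} It is undecidable whether player 1 has a pure positive winning strategy in such a game. The same holds for pure almost-sure winning strategies.

\emph{Proof:} See Appendix \ref{app:game}. \hfill$\blacksquare$

\section{Synthesis of fortified nondeterministic supervisors}

\subsection{Belief construction}

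We first compose the plant with all behavior-preserving commands. Let
\[
X=\{(q,r,\gamma)\mid q\in Q,\ r\in R,\ \gamma\in\Gamma(r)\},
\]
with initial states $(q^{init},r_0,\gamma)$ for $\gamma\in\Gamma(r_0)$. Let $\sigma\in En_G(q)$ be quiet under $\gamma$. From $(q,r,\gamma)$, it leads
\begin{itemize}
\item to $(\xi(q,\sigma),r,\gamma)$ if $\sigma\in\Sigma_{uo}$;
\item to every $(\xi(q,\sigma),r\cdot\sigma,\gamma')$ with $\gamma'\in\Gamma(r\cdot\sigma)$ if $\sigma\in\Sigma_o$.
\end{itemize}
Paths of $X$ have views, as runs do. Every undetected run of a control equivalent supervisor gives a path of $X$ with the same view.

Let $B(v)$ be the set of end states of the paths that start in an initial state and have view $v$. The nonempty sets $B(v)$ are the \emph{beliefs}, and $\mathcal B$ is the set of all beliefs. For a signal $\ell$, the set $B(v\ell)$ is determined by $B=B(v)$ and $\ell$, and is written $B\cdot\ell$. All states of a belief have the same command, namely the last one in the view. A signal is \emph{attackable} if its first component is in $\Sigma_{c,a}$. Since $\Sigma_{c,a}\subseteq\Sigma_{o,a}$, every attackable event produces an attackable signal that names it.

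\subsection{Trap identification}

Let $\mathcal L\subseteq\mathcal B$ be a set of beliefs that the attacker has to avoid. Let $\mathcal A_{\mathcal L}(B)$ consist of the events $\sigma\in\Sigma_{c,a}$ such that
\begin{enumerate}[1)]
\item $\sigma$ is quiet under the command of $B$, and
\item $B\cdot\ell\notin\mathcal L$ for every signal $\ell$ with first component $\sigma$.
\end{enumerate}
With $\mathcal A_{\mathcal L}(\varnothing)=\varnothing$, the map $v\mapsto\mathcal A_{\mathcal L}(B(v))$ is a finite-state attacker, also denoted by $\mathcal A_{\mathcal L}$.

Let $H_{\mathcal L}$ be the graph on the pairs $(x,B)$ with $x\in B\in\mathcal B$. It has an edge $(x,B)\xrightarrow{\sigma}(x',B')$ for each transition $x\xrightarrow{\sigma}x'$ of $X$ such that $\sigma\notin\Sigma_{c,a}$ or $\sigma\in\mathcal A_{\mathcal L}(B)$. Here $B'=B$ if $\sigma$ is silent, and otherwise $B'=B\cdot\ell$ for the signal $\ell$ of the transition.

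A \emph{continuation from $(r,\gamma)$} is a deterministic supervisor $U$ with initial command $\gamma$ whose command after observing $w$ always lies in $\Gamma(r\cdot w)$. A path \emph{follows} $U$ if, at every point, its command is the one that $U$ issues after the observable events of the path so far.

\textbf{Definition VI.1 (Trap):} A vertex $((q,r,\gamma),B)$ is an $\mathcal L$-trap if there is a continuation $U$ from $(r,\gamma)$ with the following property. No path of $H_{\mathcal L}$ that starts at this vertex and follows $U$ contains a damage state.

\textbf{Lemma VI.1:} Whether a vertex is an $\mathcal L$-trap can be decided, and a witness $U$ computed, in time exponential in $|X||\mathcal B|+|\Sigma|$.

\emph{Proof:} See Appendix \ref{app:trap}. \hfill$\blacksquare$

\subsection{Fortified supervisor synthesis}

\noindent\textbf{Procedure 1:}
\begin{enumerate}[1.]
\item Input: $G$, $S$, $\Sigma_{o,a}$, $\Sigma_{c,a}$. Compute $X$ and $\mathcal B$, and let $\mathcal L:=\varnothing$.
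\item If some $B\in\mathcal B-\mathcal L$ has a non-attackable signal $\ell$ with $B\cdot\ell\in\mathcal L$, add $B$ to $\mathcal L$ and repeat Step 2.
\item If some $B\in\mathcal B-\mathcal L$ contains a state $x_B$ such that $(x_B,B)$ is an $\mathcal L$-trap, record $x_B$ and a witness $U_B$. Then add $B$ to $\mathcal L$ and return to Step 2.
\item Output: the supervisor $T^*$ defined below if $B(\gamma)\in\mathcal L$ for some $\gamma\in\Gamma(r_0)$, and the attacker $\mathcal A_{\mathcal L}$ otherwise.
\end{enumerate}

The supervisor $T^*$ has an \emph{open} state $(r,\gamma)$, with command $\gamma$, for each $r\in R$ and $\gamma\in\Gamma(r)$. The states $(r_0,\gamma)$ are initial. The $\sigma$-successors of $(r,\gamma)$ include all open states $(r\cdot\sigma,\gamma')$. In addition, $T^*$ contains a disjoint copy of each recorded $U_B$. Let $x_B=(q,r,\gamma)$. Whenever $T^*$ can enter the open state $(r,\gamma)$, at start-up or from an open state, it can enter the initial state of $U_B$ instead. It never leaves a copy. By construction, $T^*$ is control equivalent to $S$.

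\textbf{Proposition VI.1:} If \textbf{Procedure 1} outputs $T^*$, then $T^*$ is resilient.

\emph{Proof:} See Appendix \ref{app:sound}. \hfill$\blacksquare$

\textbf{Proposition VI.2:} If \textbf{Procedure 1} outputs $\mathcal A_{\mathcal L}$, then $\mathcal A_{\mathcal L}$ defeats every control equivalent nondeterministic supervisor.

\emph{Proof:} See Appendix \ref{app:complete}. \hfill$\blacksquare$

\textbf{Theorem VI.1:} \textbf{Problem 1} for nondeterministic supervisors is decidable in triply exponential time. Moreover, the following are equivalent:
\begin{enumerate}[1)]
\item a fortified nondeterministic supervisor exists;
\item \textbf{Procedure 1} outputs $T^*$;
\item no single attacker defeats all control equivalent deterministic supervisors.
\end{enumerate}

\emph{Proof:} The two propositions show that 1) and 2) are equivalent and that 3) implies 2). Suppose 3) fails, with witness $\mathcal A$. Let $T$ be control equivalent, and take any run of $T$ under $\mathcal A$. Define a deterministic supervisor $T'$ that repeats the finitely many choices of this run along its observation, and elsewhere takes a fixed element of each set $\delta(y,\sigma)$. Then $T'$ is control equivalent, the given run is a run of $T'$, and all runs of $T'$ are runs of $T$. Since $\mathcal A$ defeats $T'$, the given run is undetected and extends to damage. So $\mathcal A$ defeats $T$, and 1) fails.

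For the complexity, $|X|\le|Q|\,2^{|Q||Q_s|+|\Sigma_c|}$ and $|\mathcal B|\le2^{|X|}$. The procedure makes at most $|\mathcal B|$ additions. Before each addition, and before stopping, it performs at most $|X||\mathcal B|$ trap tests. The bound follows from \textbf{Lemma VI.1}. \hfill$\blacksquare$

The equivalence of 1) and 3) says that publishing the model of $T^*$ costs nothing. It withstands all attackers whenever keeping a deterministic supervisor entirely secret would leave the attacker without a sure plan.

\textbf{Example VI.1} In \textbf{Example III.1}, each belief determines the plant state. The beliefs at state $1$ contain a trap, because a continuation can disable $e$ after $o$. So do the beliefs at state $6$. Step 2 then adds the beliefs at state $4$ in which $e$ is enabled, and next those at state $2$. Now $\mathcal A_{\mathcal L}$ enables nothing at state $0$. The initial beliefs therefore contain traps, and the output is $T^*$.

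\section{Decidability under comparable observations}

If $\Sigma_{o,a}\subseteq\Sigma_o$, every attackable event is observable, so the quiet events under $\gamma$ are just those of $\gamma$. A covert attacker then produces only nominal strings, and $S$ is already resilient. In the rest of this section we assume $\Sigma_o\subseteq\Sigma_{o,a}$.

\subsection{Command trees}

Let $\Lambda=\Sigma_o\cup\Gamma$. A \emph{command tree} is a nonempty prefix-closed set $Z\subseteq\Lambda^*$ with two properties.
\begin{enumerate}[1)]
\item Each $z\in Z$ of even length has at least one child in $Z$. All its children have the form $z\gamma$ with $\gamma\in\Gamma(r(w))$, where $w$ is the sequence of events in $z$.
\item If $z\in Z$ has odd length and last letter $\gamma_z$, its children in $Z$ are the words $z\sigma$ with $\sigma\in\gamma_z\cap\Sigma_o$.
\end{enumerate}
A \emph{fork} is a word of even length with at least two children. For a control equivalent supervisor $T$, the alternating sequences of commands and observations that $T$ can produce form a regular command tree $Z(T)$.

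\textbf{Lemma VII.1:} The trees $Z(T)$ of keyed control equivalent supervisors are exactly the regular command trees with finitely many forks on each branch. Those of deterministic ones are exactly the regular command trees without forks.

\emph{Proof:} See Appendix \ref{app:tree}. \hfill$\blacksquare$

\subsection{Attack regions}

Fix a command tree $Z$. A \emph{position} is a pair $p=(z,B)$, where $z\in Z$ has odd length and $\varnothing\ne B\subseteq Q$. Let $cl_\gamma(B)$ be the set of plant states reachable from $B$ by silent events of $\gamma$. The initial positions are $(\gamma,cl_\gamma(\{q^{init}\}))$ for the commands $\gamma\in Z$.

Let $\sigma\in\Sigma_{o,a}$ be quiet under $\gamma_z$, with $\xi(B,\sigma)\ne\varnothing$. The \emph{$\sigma$-successors} of $(z,B)$ are the positions
\[
\big(z',\,cl_{\gamma_{z'}}(\xi(B,\sigma))\big),
\]
where $z'=z$ if $\sigma\in\Sigma_{uo}$, and $z'$ ranges over $Z\cap z\sigma\Gamma$ if $\sigma\in\Sigma_o$. For other events there are no successors.

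Given a set $W$ of positions, $\sigma$ is \emph{$W$-safe} at $p$ if $p$ has $\sigma$-successors and all of them lie in $W$. A \emph{$W$-step} from a pair $(p,q)$, with $p=(z,B)$ and $q\in B$, uses an event $\sigma\in En_G(q)$ in one of two ways. A silent $\sigma\in\gamma_z$ leads to $(p,\xi(q,\sigma))$. A $W$-safe $\sigma$ leads to $(p',\xi(q,\sigma))$ for any $\sigma$-successor $p'$.

\textbf{Definition VII.1 (Attack region):} $W$ is \emph{stable} if every $p=(z,B)\in W$ satisfies the following.
\begin{enumerate}[a)]
\item Every non-attackable event for which $p$ has successors is $W$-safe at $p$.
\item For every $q\in B$, some sequence of $W$-steps leads from $(p,q)$ to a pair with plant state in $Q_d$.
\end{enumerate}
An \emph{attack region} is a stable set that contains all initial positions.

\textbf{Lemma VII.2:} A keyed control equivalent supervisor $T$ is defeated by some attacker if and only if $Z(T)$ has an attack region. In that case a finite-state attacker defeats it.

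\emph{Proof:} See Appendix \ref{app:region}. \hfill$\blacksquare$

\textbf{Theorem VII.1:} If $\Sigma_o\subseteq\Sigma_{o,a}$ or $\Sigma_{o,a}\subseteq\Sigma_o$, then \textbf{Problem 1} is decidable for deterministic and for keyed supervisors. A solution can be computed when one exists.

\emph{Proof:} The second inclusion was treated at the start of this section. For the first, we write an MSO formula $\varphi(Z)$. It says that $Z$ is a command tree, that it has no attack region, and that it has no forks (for keyed supervisors, finitely many forks on each branch).

Being a command tree is expressible because a finite automaton computes $r(w)$. The condition on forks is expressible by quantifying over branches. A set $W$ of positions is coded by the finitely many sets $W_B=\{z\mid(z,B)\in W\}$. A successor or a step changes $z$ to $z$ or to $z\sigma\gamma$, so these relations are definable. Condition b) says that every set of pairs that contains $(p,q)$ and is closed under $W$-steps contains a damage state. Such sets of pairs are again coded by finitely many subsets of $\Lambda^*$.

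By \textbf{Lemmas VII.1} and \textbf{VII.2}, the regular models of $\varphi$ are exactly the trees of the fortified supervisors of the class. \textbf{Theorem II.1} and the construction in \textbf{Lemma VII.1} complete the proof. \hfill$\blacksquare$

\section{Conclusions}

Against damage-nonblocking covert actuator attackers, fortification is undecidable for deterministic supervisors, and no finite key changes this. It becomes decidable if the observations are comparable, or if the supervisor can make fresh secret choices. Resilience in this sense rules out certain damage, not possible damage, so these results complement those of \cite{TLS}. Our decision procedures rely on $\Sigma_{c,a}\subseteq\Sigma_{o,a}$ and do not cover sensor attacks. We have not shown that the triply exponential bound is optimal.

\appendices

\section{Proof of Lemma V.1}\label{app:challenge}

1) Take $n>|\iota|$ such that the computation stays in the first $n$ cells. Let $F(x)=\bot$ for $|x|\ne n$. For $|x|=n$, let $F(x)=1$ if $x$ occurs in the computation, and $F(x)=0$ otherwise. A matching challenge has $F(x_1)=i_1\ne\bot$, so its length is $n$. This excludes C1 and C2. Conditions C3--C5 fail because the computation contains the initial configuration, is closed under $\vdash$, and never overflows.

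2) Let $n$ be the least length of a word $x$ with $F(x)\ne\bot$. If $F(x')=\bot$ for some $x'\in\Delta^n$, then $(x,x',F(x),\bot)$ satisfies C1. If $n\le|\iota|$, then $(x,x,F(x),F(x))$ satisfies C2. In the remaining case, $F$ takes values in $\{0,1\}$ on $\Delta^n$, and $n>|\iota|$. Since $\iota$ is unbounded, there is a sequence $x^0\vdash\cdots\vdash x^h$ in $\Delta^n$ from the initial configuration to an overflowing one. Either $F(x^0)=0$, or $F(x^h)=1$, or $F(x^j)=1$ and $F(x^{j+1})=0$ for some $j$. These give the matching challenges $(x^0,x^0,0,0)$, $(x^h,x^h,1,1)$ and $(x^j,x^{j+1},1,0)$, respectively. \hfill$\blacksquare$

\section{Proof of Theorem V.1}\label{app:undec}

All observable events are uncontrollable, so every attacker is covert.

\emph{The supervisor $S$.} All answers of $S$ are $\bot$. By $(\star)$, it is defeated by the attacker that enables only $a$, then only $t$, and from then on only one fixed pass.

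\emph{Bounded input.} Take $n$ and $F$ from \textbf{Lemma V.1}, and put $F(\varepsilon)=\bot$. Let $T$ answer $F(x)$, where $x$ is the word observed since the last $\#$, or since start-up if there is none. It uses one fixed command for each answer, and these commands enable $b$ and disable $a$. It needs to store at most $n$ letters, so it is a deterministic finite-state supervisor. It is control equivalent to $S$.

Suppose $\mathcal A$ is damage-nonblocking against $T$. Some run reaches damage, and so passes through $q_1$. Extending its prefix by $u_1$ and by $u_2$ gives two runs with the same view, ending in $(1,d_0)$ and $(2,d_0)$.

Assume more generally that two runs with the same view end in $(1,d)$ and $(2,d)$. Assume that $T$ has observed $x_1$ and $x_2$, respectively, since the last $\#$, where $|x_1|=|x_2|<n$ and $D$ reaches $d$ on $(x_1,x_2)$. Only legal guesses are defined at these two states. So $\mathcal A$ must enable a legal guess $g=(\lambda_1,\lambda_2,i_1,i_2)$, and it does so in both runs. Extend run $m$ by $g\lambda_m$. There are three cases.
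\begin{enumerate}[1.]
\item $g$ is not a pass. Then it completes a challenge, which does not match $F$. So $F(x_m\lambda_m)\ne i_m$ for some $m$, and $(\star)$ contradicts the assumption on $\mathcal A$.
\item $g$ is a pass and $|x_1|+1=n$. Then the answer is not $\bot$, and $(\star)$ gives the same contradiction.
\item $g$ is a pass and $|x_1|+1<n$. Both runs receive the command for $\bot$, so their views remain equal. After $u_2$ they satisfy our assumption again, with longer words.
\end{enumerate}
Case 3 cannot recur forever. Hence $T$ is resilient.

\emph{Unbounded input.} Let $T$ be keyed and control equivalent. We describe an attacker that enables one event at a time. It first enables $a$. At $q_0$ it knows the whole observation $w$ of the supervisor, since it has chosen every letter. It keeps the set of keys that agree with the commands seen so far.

Suppose two of these keys issue different commands after $ww'$, for some $w'\in\Sigma_o^*$. The attacker then feeds $w'$ to the supervisor by enabling the corresponding events $\bar\lambda$ in turn. This eliminates at least one of the two keys. After fewer than $|Y_0|$ such phases, all remaining keys issue the same commands on every extension of the current observation $w$. Let $F(x)$ be their common answer after $w\#x$.

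The attacker now enables $t$. If $F$ is constantly $\bot$, it enables one fixed pass forever. Otherwise it takes the challenge $(x_1,x_2,i_1,i_2)$ of part 2) of \textbf{Lemma V.1}, of length $n$. It enables, in turn, the passes that spell the first $n-1$ letters of $x_1$ and $x_2$, and then the guess that completes the challenge.

For both values of $m$, each pass is answered by $\bot$, because $n$ is minimal. The final guess is answered by $i_m$. By $(\star)$, every run extends to $q^{dmg}$. The attacker is finite-state, since the probing has finitely many outcomes and each is followed by a finite or constant sequence of guesses. So $T$ is not resilient.

Finally, $G_\iota$ is computable from $\iota$, and its alphabet does not depend on $\iota$. \hfill$\blacksquare$

\section{Proof of Corollary V.1}\label{app:game}

The actions of player 1 are the answers, and those of player 2 are the guesses. From the initial state, and from two states $end_1$ and $end_2$, the game moves to $(1,d_0)$ or $(2,d_0)$ with probability $1/2$ each. This starts an \emph{episode}.

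At $(m,d)$, an illegal guess leads to the absorbing target, and a legal guess $g=(\lambda_1,\lambda_2,i_1,i_2)$ leads to $(m,d,g)$. There, an answer other than $i_m$ leads to the target. The answer $i_m$ leads to $(m,d\cdot g)$ if $g$ is a pass, and to $end_m$ otherwise. Both players recognize $end_1$ and $end_2$. Player 1 also sees $\lambda_m$ at $(m,d,g)$. Nothing else is observed.

Suppose $\iota$ is bounded, and take $n$ and $F$ from \textbf{Lemma V.1}. Player 1 answers $F(x)$, where $x$ is the word seen in the current episode. An episode then contains at most $n$ guesses. Player 2 observes nothing during an episode, so its guesses are independent of $m$, given the earlier episodes. For any sequence of guesses, consider the first one that is not a pass, or the $n$-th if the first $n$ are passes. This guess is illegal, or completes a challenge that does not match $F$, or is a pass at length $n$. In each case the target is reached for at least one value of $m$. Thus each episode reaches the target with conditional probability at least $1/2$, and player 1 wins almost surely.

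Suppose $\iota$ is unbounded, and fix a pure strategy of player 1. We define a pure strategy of player 2. At the start of an episode, player 2 knows everything that player 1 has observed, because all earlier values of $m$ have been revealed. Let $F(x)$ be the answer that player 1 would give after seeing $x$ in this episode. If $F$ is constantly $\bot$, player 2 passes forever. Otherwise it spells the challenge of part 2) of \textbf{Lemma V.1}, and the episode ends in $end_m$. The target is never reached, so player 1 does not win even positively. \hfill$\blacksquare$

\section{Proof of Lemma VI.1}\label{app:trap}

We use the subset construction for safety games \cite{Reif}. A \emph{node} is a triple $(I,r,\gamma)$ with $\gamma\in\Gamma(r)$. Here $I$ is a possibly empty set of vertices of $H_{\mathcal L}$ with components $r$ and $\gamma$, closed under edges labeled in $\Sigma_{uo}$. For $\sigma\in\gamma\cap\Sigma_o$ and $\gamma'\in\Gamma(r\cdot\sigma)$, the \emph{$(\sigma,\gamma')$-child} is $(I',r\cdot\sigma,\gamma')$. The set $I'$ is the closure of the set of $\sigma$-successors of $I$ that have command $\gamma'$.

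Compute, by iterated removal, the largest set $\mathcal N$ of nodes with two properties. No $I$ contains a damage state. For each node and each $\sigma\in\gamma\cap\Sigma_o$, some $(\sigma,\gamma')$-child is in $\mathcal N$.

A vertex is a trap exactly when the node given by its closure is in $\mathcal N$. Indeed, the nodes visited by a witness $U$ form a set with both properties. Conversely, selecting one child in $\mathcal N$ for each node and event defines a witness whose states are nodes. There are at most $|X|\,2^{|X||\mathcal B|}$ nodes. \hfill$\blacksquare$

\section{Proof of Proposition VI.1}\label{app:sound}

Suppose $\mathcal A$ defeats $T^*$. Call a view \emph{allowed} if, for each of its prefixes $v\ell$ with $\ell$ attackable, the event named by $\ell$ is in $\mathcal A(v)$. The view of every run is allowed. Conversely, a path of $X$ from an initial state whose view is allowed is a run of $T^*$ through open states. This holds because its attackable events are enabled by $\mathcal A$, and its other events, being quiet, are enabled by the current command.

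We claim that no allowed view has its belief in $\mathcal L$, at any stage of the procedure. This holds for $\mathcal L=\varnothing$. Assume it holds for $\mathcal L$, let $B$ be the next belief added, and suppose $B=B(v)$ for an allowed view $v$.

If $B$ is added in Step 2 because of $\ell$, then $v\ell$ is allowed and its belief is in $\mathcal L$. This contradicts the hypothesis.

Suppose $B$ is added in Step 3. Take a path of $X$ with view $v$ that ends in $x_B=(q,r,\gamma)$, and regard it as a run through open states. The last supervisor state that it enters is $(r,\gamma)$. Replace this state by the initial state of $U_B$. The command is the same, so we obtain a run $\rho$ with view $v$.

Consider any extension of $\rho$. It is undetected, so it continues along a path of $X$ from $x_B$, and this path follows $U_B$. Let $\sigma$ be an attackable event on the path, occurring at view $v'$. Then $\sigma\in\mathcal A(v')$, so $v'\ell$ is allowed for every signal $\ell$ with first component $\sigma$. By the hypothesis, none of these views has its belief in $\mathcal L$. Since $\sigma$ is also quiet, $\sigma\in\mathcal A_{\mathcal L}(B(v'))$.

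The extension is therefore a path of $H_{\mathcal L}$ from $(x_B,B)$ that follows $U_B$. It contains no damage state, by the choice of $U_B$. So $\mathcal A$ is not damage-nonblocking, a contradiction. This proves the claim.

Every view that consists of an initial command alone is allowed. As the output is $T^*$, one such view has its belief in the final $\mathcal L$. This contradicts the claim. \hfill$\blacksquare$

\section{Proof of Proposition VI.2}\label{app:complete}

Let $\mathcal L$ be the final set, and let $T$ be control equivalent. The attacker $\mathcal A_{\mathcal L}$ enables only quiet events, so it is covert. Each run thus gives a path of $H_{\mathcal L}$.

No belief on this path is in $\mathcal L$. For the initial belief, this follows from Step 4. The property is preserved by non-attackable signals because Step 2 no longer applies. It is preserved by attackable signals by the definition of $\mathcal A_{\mathcal L}$.

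Let a run end in supervisor state $y$ and vertex $((q,r,\gamma),B)$. Start $T$ in $y$, and fix one element of each successor set. By control equivalence, the result is a continuation $U$ from $(r,\gamma)$. Since $B\notin\mathcal L$ and Step 3 no longer applies, the vertex is not a trap. Hence some path of $H_{\mathcal L}$ from it follows $U$ and reaches a damage state. This path extends the run, so $\mathcal A_{\mathcal L}$ is damage-nonblocking. \hfill$\blacksquare$

\section{Proof of Lemma VII.1}\label{app:tree}

Let $T$ be keyed. Whenever a branch of $Z(T)$ passes a fork, the set of keys that produce it shrinks strictly and remains nonempty. So a branch passes fewer than $|Y_0|$ forks, and none if $T$ is deterministic.

Conversely, let $Z$ have finitely many forks on each branch and be accepted by a deterministic automaton with $h$ states. Suppose a branch had more than $h$ forks. Two of them would reach the same state, and repeating the word between them would give a branch with infinitely many forks. So each branch has at most $h$ forks.

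Define a supervisor whose keys correspond to the tuples $(\kappa_1,\ldots,\kappa_h)\in\Gamma^h$. It stores the tuple, the state of the automaton, its current command, and the number of forks passed. Outside forks it issues the only available command. At the $j$-th fork it issues $\kappa_j$ if this command is available, and a fixed available command otherwise. This supervisor is keyed and control equivalent, and its tree is $Z$. If there are no forks, one key suffices. \hfill$\blacksquare$

\section{Proof of Lemma VII.2}\label{app:region}

Since $\Sigma_o\subseteq\Sigma_{o,a}$, the view $v$ of an undetected run determines a position $(z,B)$, obtained by following successors from an initial position.

(Only if) Let $\mathcal A$ defeat $T$, and let $W$ be the set of positions of its runs. It contains all initial positions. Take a run with view $v$ and position $p=(z,B)$. The view lists all attackable events, observations and commands. So for every $q\in B$ and every key that produces $z$, there is a run with that key and view $v$ that ends in $q$.

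Suppose $p$ has $\sigma$-successors, where $\sigma$ is non-attackable or belongs to $\mathcal A(v)$. Each successor $(z',B')$ is then the position of a run: choose $q\in B$ at which $\sigma$ is defined, and a key that produces $z'$. Hence $\sigma$ is $W$-safe at $p$. This gives condition a). It also shows that every extension of a run consists of $W$-steps, so b) follows from the damage-nonblocking property.

(If) A union of stable sets is stable. Let $W$ be the largest stable set, which is an attack region by assumption. The positions reachable from $(z,B)$, and the steps between them, depend only on $B$, $\gamma_z$ and the subtree of $Z(T)$ below $z$. By maximality, so does membership of $(z,B)$ in $W$. Since $Z(T)$ is regular, a finite-state attacker $\mathcal A$ can enable exactly the attackable events that are $W$-safe at the current position. These events are quiet, so $\mathcal A$ is covert. By a), all runs have their positions in $W$.

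Take a run with position $p=(z,B)$ and plant state $q$. We show that it extends to damage, by induction on the number of keys that produce $z$. By b), a sequence of $W$-steps leads from $(p,q)$ to damage. Extend the run along this sequence for as long as its own key issues the commands used in the sequence. If this is always so, we are done.

Otherwise, at some observable event, the key of the run issues a different command. The command used in the sequence is issued there by another key, which also produces $z$. The extended run rules that key out. It is therefore produced by fewer keys, and the induction hypothesis applies. \hfill$\blacksquare$

\end{document}
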